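\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Kry}{\mathcal{K}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Cl}{\mathcal{A}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Number of Arnoldi Steps Needed for Optimal Approximation of
Matrix Logarithms and Fractional Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a rational function $R$, the Arnoldi-OR algorithm of Chen, Greenbaum and Wellen
finds an optimal approximation to $R(A)b$ from the $k$th Krylov space, using a number
of extra steps that is independent of $k$. We study the cost of optimality, in exact
arithmetic, when $R$ is replaced by $\log z$ or a real fractional power of $z$.
Consider the matrices for which $\{1\le|z|\le\kappa,\ |\arg z|\le\beta\}$ is a spectral
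set with a fixed constant greater than one. If $\beta<\pi/2$, then $k+O(1)$ Arnoldi steps
suffice to come within a factor $1+\varepsilon$ of the smallest possible 2-norm error.
If $\pi/2<\beta<\pi$ and $\kappa$ and $k$ are large, then the number of steps needed is of
exact order $\kappa^{\pi/(2\pi-2\beta)}k$. Given only a small multiple of this number of
products with $A$, and none with $A^*$, every deterministic method loses a factor
exponential in $k$ on some nearly normal matrix. A lower bound of the same kind holds for
the sign function on a double sector of any positive opening. The upper bounds come from
a single least squares algorithm. It needs only $O(k)$ steps for every solution of a linear
differential equation with polynomial coefficients that is holomorphic on a simply connected
neighborhood of a given spectral set.
\end{abstract}

\paragraph{2020 Mathematical subject classifications\,:} 65F60; 65F10; 47A25; 30E10

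\noindent{\bf Keywords\,:} matrix functions, Arnoldi algorithm, instance optimality, spectral sets

\section{Introduction}

Let $A$ be a complex square matrix, $b$ a unit vector, and $f$ a function holomorphic near
the eigenvalues of $A$. Write $\Pol_m$ for the polynomials of degree at most $m$ and
$\Kry_k=\{p(A)b:p\in\Pol_{k-1}\}$ for the $k$th Krylov space. After $m$ products with $A$,
the Arnoldi algorithm has produced orthonormal vectors $q_1=b,q_2,\ldots,q_{m+1}$ and an
upper Hessenberg matrix $H_{m+1,m}$ with
\[
AQ_m=Q_{m+1}H_{m+1,m},\qquad Q_m=[q_1,\ldots,q_m].
\]
The usual approximation to $f(A)b$, called Arnoldi-FA, is $Q_mf(H_m)e_1$, where $H_m$ is
the leading square block. A natural standard against which to judge this or any other method is
\[
E_k:=\min_{x\in\Kry_k}\|f(A)b-x\| ,
\]
where $\|\cdot\|$ is the 2-norm. The minimizer is a projection of the unknown vector
$f(A)b$, so it is not directly available. We ask how many steps are needed to match its accuracy.

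For a rational function $R=N/D$, Chen, Greenbaum and Wellen \cite{CGW} gave an answer,
extending the Hermitian algorithm of \cite{CGMM}. Their method, Arnoldi-OR, minimizes
$\|N(A)b-D(A)x\|$ over $\Kry_k$ using $k+\max\{\deg N,\deg D\}-1$ steps. Its error is at most
$E_k$ times the condition number of $D(A)$, a factor independent of $k$. This remains true when
the poles of $R$ lie in the numerical range of $A$, or are surrounded by eigenvalues.

Most other results concern Hermitian matrices. Amsel et al.\ \cite{Amsel} call a method
nearly instance optimal if its error after $m$ steps is at most a constant times $E_{cm}$, and
they prove this for Lanczos-FA and rational functions with real poles outside the spectral interval.
Schweitzer \cite{Schweitzer} proved it with $c=1$ for Stieltjes and related functions of positive
definite matrices, and Chen and Persson \cite{ChenPersson} found the best constant.
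For non-Hermitian linear systems, Chen and Meurant \cite{ChenMeurant} showed that the smallest
FOM residual up to step $k$ is within a factor $\sqrt{k+1}$ of the GMRES residual.
They observed that Arnoldi-FA appears to follow the optimal error for other functions also,
and the survey \cite[Sec.~5]{Survey} records this as a conjecture.

We will see that a branch point behaves quite differently from a pole. As in
\cite{CGW,CG}, we describe nonnormality by spectral sets. For a compact set $K$ and
$\chi\ge1$, let $\Cl(K,\chi)$ consist of the matrices of all sizes whose eigenvalues lie in $K$
and which satisfy
\[
\|g(A)\|\le\chi\max_K|g|\qquad\mbox{for all $g$ holomorphic near $K$.}
\]
This includes every matrix with eigenvalues in $K$ and an eigenvector matrix of condition number
at most $\chi$. Our main result concerns the sectors
\begin{equation}
K(\beta,\kappa):=\{z:1\le|z|\le\kappa,\ |\arg z|\le\beta\},\qquad
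\sigma:=\frac{\pi}{2(\pi-\beta)} . \label{sector}
\end{equation}

\begin{theorem}\label{main}
Let $f$ be the principal branch of $\log z$, or of $z^\alpha$ with
$\alpha\in\mathbb{R}\setminus\mathbb{Z}$. Let $0<\beta<\pi$, $\kappa\ge3$, $\chi>1$,
$0<\varepsilon\le1$, and $K=K(\beta,\kappa)$.
\begin{enumerate}
\item[(a)] For all $A\in\Cl(K,\chi)$, $b$ and $k$, the algorithm of Section~\ref{sec:alg} finds
$x\in\Kry_k$ with $\|f(A)b-x\|\le(1+\varepsilon)E_k$ in at most
$C\kappa^\sigma(k+\log(\chi/\varepsilon))$ Arnoldi steps.
\item[(b)] If $\beta<\pi/2$, it does so in $k+d$ steps, where $d$ depends only on $f$, $K$,
$\chi$ and $\varepsilon$.
\item[(c)] Let $\beta>\pi/2$, $\kappa\ge\kappa_0$ and $k\ge k_0$. For every deterministic method
that accesses $A$ only through at most $c\kappa^\sigma k$ products $v\mapsto Av$, there are
$A\in\Cl(K,\chi)$ and a unit vector $b$ for which its output $x$ satisfies
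\[
\|f(A)b-x\|\ge\tfrac13e^{-k},\qquad\mbox{although}\qquad E_k\le e^{-(1+c)k}.
\]
\end{enumerate}
The positive constants $c$, $C$, $\kappa_0$ depend only on $f$ and $\beta$, and $k_0$ depends only on
$f$, $\beta$ and $\chi$.
\end{theorem}

Thus the overhead is additive while the sector lies in an open half-plane. For wider sectors and
large $\kappa$ it becomes a factor of order $\kappa^\sigma$. On the problems in (c), an accuracy
$\delta=e^{-k}/4$ is available in a Krylov space of dimension about $\log(1/\delta)$, whatever the
value of $\kappa$. Yet attaining it takes on the order of $\kappa^\sigma\log(1/\delta)$ steps. That
many steps would suffice for a polynomial chosen in advance from $K$ alone.

Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:bounds} proves (a) and (b), along
with an $O(k)$ bound for a much larger class of functions and sets.
Section~\ref{sec:lower} constructs the hard problems for general functions with a branch cut.
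Section~\ref{sec:examples} deduces (c), treats the sign function, and shows that the
conjectured near-optimality of Arnoldi-FA fails in this setting. We assume exact arithmetic,
including exact evaluation of scalar integrals, and count only products with $A$.

\section{A Contour Version of the Arnoldi-OR Algorithm}\label{sec:alg}

When $f$ is not rational, there is no denominator to clear in order to obtain a computable residual.
We use Cauchy's formula in its place. Let $\Gamma$ be a piecewise smooth Jordan curve surrounding
$K$, with $f$ holomorphic on and inside $\Gamma$. If the Arnoldi algorithm terminates within
$m$ steps, then $f(A)b$ and its projection onto $\Kry_k$ are known exactly. In this section and
the next we may therefore assume that it does not.

For $z\in\Gamma$, let $Q_my(z)$ be the $m$th GMRES approximation to $(zI-A)^{-1}b$, and let
$\varrho_m(z)$ be the norm of its residual. This is the minimum of $\|\omega(A)b\|$ over all
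$\omega\in\Pol_m$ with $\omega(z)=1$. Hence
\begin{equation}
|\omega(z)|\,\varrho_m(z)\le\|\omega(A)b\|\qquad\mbox{for all }\omega\in\Pol_m. \label{gmres}
\end{equation}
For $g$ holomorphic on and inside $\Gamma$, define
\[
Y(g):=\frac1{2\pi i}\int_\Gamma g(z)\,y(z)\,dz\in\mathbb{C}^m .
\]
If $A\in\Cl(K,\chi)$, then $\|(zI-A)^{-1}\|\le\chi/\dist(z,K)$, and so
\begin{equation}
\|g(A)b-Q_mY(g)\|\le\Delta_m(g):=\frac{\chi}{2\pi}\int_\Gamma
\frac{|g(z)|\,\varrho_m(z)}{\dist(z,K)}\,|dz| . \label{Delta}
\end{equation}
Integrating optimal approximations to shifted problems is an established way to approximate
$f(A)b$; see \cite{CGMM,GS} and the partial fractions method in \cite{CGW}. Here we use it instead
to estimate the error of each candidate $p(A)b$, and we minimize the estimate. Let $\phi_j$ be
the Arnoldi polynomial with $q_{j+1}=\phi_j(A)b$.

\begin{center}
\begin{tabular}{|l|}\hline
{\bf Contour Arnoldi-OR Algorithm} ($m\ge k$):\\ \\
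Run $m$ Arnoldi steps to obtain $Q_{m+1}$ and $H_{m+1,m}$.\\
For $z\in\Gamma$, let $y(z)$ minimize $\|e_1-(zI_{m+1,m}-H_{m+1,m})y\|$.\\
Form the vectors $Y(f)$ and $Y(\phi_0),\ldots,Y(\phi_{k-1})$.\\
Solve the $m\times k$ least squares problem $[Y(\phi_0),\ldots,Y(\phi_{k-1})]\,v\approx Y(f)$.\\
Return $x=Q_kv$.\\ \hline
\end{tabular}
\end{center}

Thus $x=\hat p(A)b$, where $\hat p$ minimizes $\|Y(f-p)\|$ over $\Pol_{k-1}$. Suppose that
$0<\varepsilon\le1$ and
\begin{equation}
\Delta_m(f-p)\le\frac\varepsilon3\,\|(f-p)(A)b\|\qquad\mbox{for all }p\in\Pol_{k-1}. \label{key}
\end{equation}
Then, by (\ref{Delta}), $\|Y(f-p)\|$ lies between $1-\varepsilon/3$ and $1+\varepsilon/3$ times
$\|(f-p)(A)b\|$ for every $p$. It follows that
\begin{equation}
\|f(A)b-x\|\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\,E_k\le(1+\varepsilon)E_k. \label{optimal}
\end{equation}

\section{Error Bounds for Contour Arnoldi-OR}\label{sec:bounds}

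We now find values of $m$ for which (\ref{key}) holds. Throughout this section,
$A\in\Cl(K,\chi)$ and $g=f-p$ with $p\in\Pol_{k-1}$. The letters $c$ and $C$ denote positive
constants that may change from line to line. They never depend on $A$, $b$, $p$, $k$, $\chi$ or
$\varepsilon$.

The plan is to write $g$ as a polynomial times a function without zeros, so that
(\ref{gmres}) can be used.

\begin{lemma}\label{factor}
Let $\Omega$ be a Jordan domain bounded by $\nu$ segments or circular arcs. Let $g$ be holomorphic
near $\overline\Omega$ with no zeros on $\partial\Omega$. Suppose that a continuous branch of
$\arg g$ has oscillation at most $L$ during one circuit of $\partial\Omega$. Then $g=\omega V$, where
$\omega$ is a polynomial of degree at most $L/(2\pi)$, $V$ is holomorphic and has no zeros on
$\overline\Omega$, and $\im\log V$ has oscillation at most $(\nu+1)L$ on $\overline\Omega$.
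\end{lemma}

\begin{proof}
By the argument principle, $g$ has at most $L/(2\pi)$ zeros $z_j$ in $\Omega$. Put
$\omega=\prod(z-z_j)$. The argument of each factor has oscillation at most $2\pi$ on each boundary
piece. This bounds the oscillation of the harmonic function $\im\log V$ on $\partial\Omega$ by
$L+\nu L$, and the maximum principle gives the same bound inside.
\end{proof}

Suppose $\Omega$ contains $\Gamma$, and let $s$ be a polynomial with no zeros on $\Gamma$.
Apply (\ref{gmres}) to $\omega s^j=(s^j/V)g$. If $m\ge\deg\omega+j\deg s$, we obtain
\begin{equation}
|g(z)|\,\varrho_m(z)\le\chi\,\max_{\zeta\in K}
\left|\frac{V(z)}{V(\zeta)}\right|\left|\frac{s(\zeta)}{s(z)}\right|^j\|g(A)b\|,
\qquad z\in\Gamma. \label{transfer}
\end{equation}
In proving (\ref{key}), we may assume that $g$ has no zeros on a given finite collection of
segments or rays. Their image under $g$ has zero area, so this can be arranged by adding an
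arbitrarily small constant to $p$, and both sides of (\ref{key}) are continuous in $p$.

\subsection{Solutions of Linear Differential Equations}

A function is \emph{holonomic} if it satisfies a nontrivial homogeneous linear differential
equation with polynomial coefficients. Algebraic functions, powers, the logarithm, the exponential,
and the Bessel and hypergeometric functions are examples.

\begin{theorem}\label{holonomic}
Let $f$ be holonomic and holomorphic on a simply connected domain containing $K$ and $\Gamma$.
There is a constant $C=C(f,K,\Gamma)$ such that (\ref{key}) and (\ref{optimal}) hold whenever
$m\ge C(k+\log(\chi/\varepsilon))$.
\end{theorem}

\begin{proof}
Let $\Omega$ be the inside of a polygon that surrounds $\Gamma$, lies in the given domain, and
does not pass through a singular point of the equation. Parametrize one edge affinely by $[0,1]$.
The solutions of the equation are analytic functions of the parameter. Their real and imaginary
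parts span the solution space of an operator $\mathcal L$ with real polynomial coefficients,
namely the least common left multiple of the given operator and its conjugate. Let $r$ be its order,
and choose a real basis of solutions.

Remove from $[0,1]$ the finitely many zeros of the leading coefficient of $\mathcal L$ and of the
Wronskians of the first $j$ basis elements, $1\le j\le r$. On each remaining interval,
$\mathcal L$ is a product of real first order operators \cite{Polya}. By Rolle's theorem, a nonzero
real analytic function $u$ has at most $r$ more zeros there than $\mathcal Lu$ has, and fewer than
$r$ zeros if $\mathcal Lu\equiv0$. Now $\mathcal L(\re g)=-\mathcal L(\re p)$ is a polynomial of
degree at most $k+C$. Hence $\re g$ vanishes identically on the edge or has at most $Ck$ zeros there.
In either case $\arg g$ has oscillation at most $Ck$ on the edge.

Lemma~\ref{factor} gives $\deg\omega\le Ck$. By the interior gradient estimate for harmonic
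functions, it also gives $|(\log V)'|\le Ck$ on and inside $\Gamma$. Thus
$|V(z)/V(\zeta)|\le2^{Ck}$ in (\ref{transfer}). By Hilbert's lemniscate theorem \cite{Ransford},
there is a fixed polynomial $s$ with $|s|\le1$ on $K$ and $|s|\ge2$ on $\Gamma$. Taking
$j=\lceil Ck\rceil+l$ gives $\Delta_m(g)\le C\chi^22^{-l}\|g(A)b\|$ for $m\ge C(k+l)$, which
proves the theorem.
\end{proof}

\subsection{Powers and the Logarithm on a Sector}

We next prove Theorem~\ref{main}(a) by following the dependence on $\kappa$. In this subsection,
constants depend only on $f$ and $\beta$. Put $\gamma=\pi-\beta$ and let $\Gamma$ be the boundary of
\[
\{z:\tfrac12\le|z|\le2\kappa,\ |\arg z|\le\pi-\gamma/2\}.
\]
Then $\dist(z,K)\ge c|z|$ on $\Gamma$.

\begin{lemma}\label{sectorfactor}
If $g$ has no zeros on the rays $\arg z=\pm(\pi-\gamma/4)$, then $g=\omega V$, where
$\deg\omega\le Ck$, $V$ is holomorphic and has no zeros on or inside $\Gamma$, and
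\[
|V(z)/V(\zeta)|\le(4|z||\zeta|)^{Ck}\qquad(z\in\Gamma,\ \zeta\in K).
\]
\end{lemma}

\begin{proof}
We use the classical method for counting zeros of exponential sums \cite[Part III]{PS}.
Put $z=e^w$. On either ray, $\re g$ is a function of $\tau=\re w$. It is a real linear combination of
$1,e^\tau,\ldots,e^{(k-1)\tau}$ and one of $e^{\alpha\tau}$ and $\tau$. By Rolle's theorem it vanishes
identically or has at most $k$ zeros. So $\arg g$ has oscillation at most $\pi(k+1)$ on the ray.

As $\re w\to\pm\infty$, one term of $g$ dominates. The logarithmic derivative of $g$ with respect to $w$
then tends, uniformly in $\im w$, to a limit of modulus at most $k+|\alpha|$. Therefore
Lemma~\ref{factor} applies with $\nu=4$ and $L=Ck$ to
$\Omega=\{r<|z|<1/r,\ |\arg z|<\pi-\gamma/4\}$, for all sufficiently small $r$.

In the $w$ plane, $\Gamma$ bounds a rectangle at distance at least $\gamma/4$ from $\partial\Omega$.
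The gradient estimate gives $|d\log V/dw|\le Ck$ on this rectangle. Hence
\[
\log|V(z)/V(\zeta)|\le Ck\left(\bigl|\log|z/\zeta|\bigr|+2\pi\right).
\]
The lemma follows because $4|z||\zeta|\ge\max\{2,|z/\zeta|,|\zeta/z|\}$.
\end{proof}

\begin{lemma}\label{peak}
There is a polynomial $s$ of degree at most $C\kappa^\sigma$ with $|s(\zeta)|\le1/|\zeta|$ on $K$
and $|s(z)|\ge4|z|$ on $\Gamma$.
\end{lemma}

\begin{proof}
Let $\Phi$ map the exterior of $K$ conformally onto the exterior of the unit disk, with
$\Phi(\infty)=\infty$, and let $G_K=\log|\Phi|$. We claim that
\begin{equation}
G_K(z)\ge c(|z|/\kappa)^\sigma\qquad(z\in\Gamma). \label{green}
\end{equation}
Since $K$ lies in $|z|\le\kappa$, we have $G_K\ge\log2$ on $|z|=2\kappa$. The minimum principle in
$\{|z|<2\kappa,\ |\arg(-z)|<\gamma\}$ gives
$G_K(z)\ge(\log2)\re\bigl[(-z/(2\kappa))^\sigma\bigr]$ there. This proves (\ref{green}) on the outer arc, on the
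two straight sides, and at the point $-1/2$. Harnack's inequality in the unit disk extends it to the inner arc.

Let $F_n$ be the $n$th Faber polynomial of $K$. Its modulus on $K$ is at most $1/\pi$ times the total
rotation of $\partial K$ \cite[Ch.~I, \S6]{Gaier}. That rotation is $2\pi+4\beta$, so
$|F_n|\le6$ on $K$. By the maximum principle, $|F_n-\Phi^n|\le7$ outside $K$. Put
\[
s_0(\zeta)=\frac{F_n(\zeta)-F_n(2)}{\zeta-2}.
\]
Since $|\zeta|/|\zeta-2|\le C$ on $\partial K$, there is a constant $C_0$ with
$|\zeta s_0(\zeta)|\le C_0$ on $K$. On $\Gamma$ we have
$|s_0(z)|\ge(e^{nG_K(z)}-13)/(|z|+2)$. By (\ref{green}), and because $|z|\ge1/2$, this is at least
$4C_0|z|$ when $n=\lceil C\kappa^\sigma\rceil$ with $C$ large enough. Take $s=s_0/C_0$.
\end{proof}

Now use (\ref{transfer}) with $j=\lceil Ck\rceil+l$ and $l\ge1$. The two lemmas give
\[
|g(z)|\,\varrho_m(z)\le\chi(4|z|)^{-l}\|g(A)b\|\qquad\mbox{for }m\ge C\kappa^\sigma(k+l).
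\]
Since $\int_\Gamma(4|z|)^{-l}|dz|/|z|\le C2^{-l}$, it follows that
$\Delta_m(g)\le C\chi^22^{-l}\|g(A)b\|$. This proves Theorem~\ref{main}(a).

\subsection{Powers and the Logarithm in a Half-Plane}

To prove Theorem~\ref{main}(b), we use the differential equation for $f$ in integrated form.
Dzyadyk \cite{Dzyadyk} used this device to construct near-best approximations on an interval.
Here constants depend only on $f$ and $K$.

Since $K$ is a compact subset of the open right half-plane, there are $0<r<a$ and $0<\theta<1$ such that
$|z-a|\le\theta^2r$ on $K$. Let $\Gamma$ be the circle $|z-a|=r$. Put $w=(z-a)/r$ and $B=(A-aI)/r$.
Then $\|B^j\|\le\chi\theta^{2j}$, and Rota's norm \cite{Rota},
\[
\|x\|_*^2:=\sum_{j\ge0}\theta^{-2j}\|B^jx\|^2 ,
\]
satisfies $\|x\|\le\|x\|_*\le C\chi\|x\|$ and $\|B\|_*\le\theta$. It is used only in the proof.

Let $\psi_0,\ldots,\psi_k$ be the Arnoldi polynomials of $B$ and $b$ in the corresponding inner product,
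so that the vectors $\psi_j(B)b$ are orthonormal in that inner product. Write $\psi=\psi_k$. The Hessenberg matrix
$\tilde H_{k+1,k}$ has norm at most $\theta$, so the zeros of $\psi$ lie in $|w|\le\theta$.
The Arnoldi recurrence reads
\[
(\psi_0(w),\ldots,\psi_{k-1}(w))=\tilde h_{k+1,k}\,\psi(w)\,e_k^T(wI-\tilde H_k)^{-1}.
\]
Expanding a polynomial in the $\psi_j$ and using the Cauchy--Schwarz inequality, we find
\begin{equation}
|\omega(w)|\le C|\psi(w)|\,\|\omega(B)b\|_*\qquad(\omega\in\Pol_k,\ |w|=1). \label{christoffel}
\end{equation}

The function $zf'-\alpha f$ is constant, where we set $\alpha=0$ for the logarithm. Hence
$(zg)'-(1+\alpha)g\in\Pol_{k-1}$. From now on regard all functions as functions of $w$. Integration
gives $zg=\omega_0+F$, with $\omega_0\in\Pol_k$ and $F'=(1+\alpha)rg$. Interpolate $F$ at the zeros of
$\psi$, so that $F=h+\psi G$ with $h\in\Pol_{k-1}$ and $G$ holomorphic near the closed unit disk. Then
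\[
(1+\alpha)r\,\frac{wg}{\psi}=\frac{wh'}{\psi}+wG'+\frac{w\psi'}{\psi}\,G .
\]
Take the real part of the inner product with $G$ in $L^2$ of the unit circle. The first term on the
right contributes zero, since its Laurent series has only negative powers. The second contributes a
nonnegative amount. In the third, $\re(w\psi'/\psi)\ge k/2$, because the zeros of $\psi$ lie in the disk.
Therefore
\begin{equation}
\|G\|_{L^2}\le\frac Ck\,\|g/\psi\|_{L^2}. \label{smallG}
\end{equation}

We have $zg=\omega+\psi G$ with $\omega=\omega_0+h\in\Pol_k$. Also $\|G(B)\|_*\le C\|G\|_{L^2}$, as one
sees from the Taylor series of $G$. Hence $\|\omega(B)b\|_*\le C\|g(A)b\|_*+C\|G\|_{L^2}$.
Since $|z|\ge a-r$ on $\Gamma$, (\ref{christoffel}) and (\ref{smallG}) give
\[
\|g/\psi\|_{L^2}\le C\|g(A)b\|_*+\frac Ck\,\|g/\psi\|_{L^2}.
\]
If $k$ is at least some constant $k_1$, it follows that $\|g/\psi\|_{L^2}\le C\chi\|g(A)b\|$. Applying
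(\ref{gmres}) to $w^l\psi$ gives $|\psi|\,\varrho_{k+l}\le\theta^l$ on $\Gamma$. Thus
\[
\Delta_{k+l}(g)\le C\chi^2\theta^l\|g(A)b\| .
\]
For $k<k_1$, use this estimate with $k_1$ in place of $k$. We conclude that (\ref{key}) holds for all
$k$ and $m\ge k+C(1+\log(\chi/\varepsilon))$. This proves Theorem~\ref{main}(b).

\section{Constructing Problems that the Arnoldi Algorithm Cannot Distinguish}\label{sec:lower}

Let $\Theta$ be a finite union of nondegenerate closed arcs of the unit circle, other than the whole
circle. For $1<\kappa\le\infty$, put
\[
K_\kappa=\{z\in\mathbb{C}:1\le|z|\le\kappa,\ z/|z|\in\Theta\}.
\]
We call the open sectors over the complementary arcs the \emph{gaps}. We make three assumptions.
\begin{enumerate}
\item[(A1)] Every gap has opening less than $\pi$. The largest opening is written as $\pi/\sigma$, so
that $\sigma>1$.
\item[(A2)] The function $f$ is holomorphic near $K_\infty$ and has at most polynomial growth on $K_\infty$.
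\item[(A3)] The function $f$ jumps across one of the gaps, in the following sense. Rotate the plane so
that this gap is $|\arg(-z)|<\gamma$. Choose $\gamma'\in(\gamma,\pi/2)$ so that the two sets
\[
\Sigma_\pm=\{z:|z|\ge1,\ \gamma\le|\arg(-z)|\le\gamma',\ \pm\im z>0\}
\]
lie in $K_\infty$. Then there is a function $f_+$, holomorphic for $\re z<0$, such that $f=f_+$ on
$\Sigma_+$, while $J:=f-f_+$ is not identically zero on $\Sigma_-$.
\end{enumerate}
The rotation is harmless, since multiplying $A$ by a scalar of modulus one does not change its Krylov spaces.

\begin{theorem}\label{lower}
Assume (A1)--(A3). There are positive constants $c$, $\kappa_0$, $k_0$, depending only on $f$ and
$\Theta$, with the following property. Let $\kappa_0\le\kappa<\infty$, $k\ge k_0$, and
$m=\lfloor c\kappa^\sigma k\rfloor$. Then $m\ge k$, and there are a unit vector $b$ and matrices
$A_\tau$, $0\le\tau\le1$, such that:
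\begin{enumerate}
\item[(i)] each $A_\tau$ has its eigenvalues in $K_\kappa$, and has an eigenvector matrix with
condition number at most $1+e^{-ck}$;
\item[(ii)] $A_\tau^jb=A_0^jb$ for $0\le j\le m$;
\item[(iii)] there are a vector $x_0\in\Kry_k$ and scalars $\xi_\tau$ with $|\xi_\tau|=\tau e^{-k}$ such that
\[
\|f(A_\tau)b-(x_0+\xi_\tau b)\|\le e^{-(1+c)k}.
\]
\end{enumerate}
\end{theorem}

By (iii), every one of these problems has $E_k\le e^{-(1+c)k}$. Their solutions are spread over a
distance of about $e^{-k}$, and by (ii) their first $m$ Arnoldi steps are identical.

\subsection{A Polynomial Inequality}

We choose $p$ to approximate $f_+$ on both sides of the gap. In the region where it does so, $f-p$ is
exponentially small on one side and close to $J$ on the other. A polynomial of degree much less than
$\kappa^\sigma k$ cannot reproduce this jump in size. The next lemma makes this precise.

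\begin{lemma}\label{hidden}
Assume (A1)--(A3). There are positive constants $c_0$, $\kappa_0$, $k_0$ and an interior point $z_0$ of
$K_{\kappa_0}$ with the following property. For each $k\ge k_0$ there is $p\in\Pol_{k-1}$ such that
$g=f-p$ satisfies $g(z_0)=0$, $|g'(z_0)|\ge1$, and, with $\delta=e^{-k}$,
\begin{equation}
\max_{|z-z_0|\le\delta}|\omega'(z)|\le e^{-c_0k}\max_{K_\kappa}\frac{|\omega|}{|g|+\delta}
\label{hiddenineq}
\end{equation}
for all finite $\kappa\ge\kappa_0$ and all polynomials $\omega$ of degree at most $c_0\kappa^\sigma k$.
\end{lemma}

\begin{proof}
Fix an interior point $z_0$ of $\Sigma_-$ with $J(z_0)\ne0$, and put $a=\frac12\cos\gamma'$.
The construction involves a large number $R$, which will be fixed in Step 3. Until then, the constants
$C,C_1,C_2,\ldots$ do not depend on $R$, $\kappa$ or $k$. Each estimate is asserted for $k$
sufficiently large in terms of $R$, uniformly in $\kappa$.

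We will use the following standard estimate. In a circular sector with vertex $0$, radius $\rho$ and
opening at most $\pi/s$, the harmonic measure of the arc at a point $z$ is at most
\begin{equation}
\frac4\pi\left(\frac{|z|}{\rho}\right)^s. \label{hm}
\end{equation}
This follows by mapping to a half-disk, where the harmonic measure at $w$ is at most $(4/\pi)\arctan|w|$.

\smallskip\noindent\emph{Step 1: the choice of $p$.}
Put $n=k-1$, $t=n/R$ and $q(z)=(z+R)/(z_0+R)$. Since $\re z_0<0$, we have $R/2\le|z_0+R|<R$ for large $R$.
The function $f_+$ is holomorphic in $|z+R|<R$, so it has an expansion $f_+=\sum a_jq^j$ with
$\sum(j+1)|a_j|<\infty$. Define
\[
T=\sum_{j=0}^na_jq^j,\qquad p=T+\bigl(f(z_0)-T(z_0)\bigr)q^n .
\]
Then $g(z_0)=0$. As $k\to\infty$, $g'(z_0)/n$ tends to $-J(z_0)/(z_0+R)$, so $|g'(z_0)|\ge1$ for large $k$.

There is a number $M$, depending on $R$ but not on $k$, such that $|p|\le M\max\{1,|q|^n\}$ everywhere.
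For $|z|\ge1$ we have $n\log|q(z)|\le2t|z-z_0|\le Ct|z|$. Together with (A2), this gives
\begin{equation}
|g(z)|+\delta\le e^{C_1t|z|}\qquad(z\in K_\infty). \label{global}
\end{equation}

Now let $z\in\Sigma_+\cup\Sigma_-$ with $|z|\le2aR$. After enlarging $M$, we have
$|f_+-p|\le M|q|^n$ at $z$. Indeed, if $|q|\le1$ we estimate the tail of the series, and otherwise we
use the boundedness of $f_+$ on this compact set. The inequalities
$\log|1+x|\le\re x+|x|^2/2$ and $\re z\le-2a|z|$ give $n\log|q(z)|\le t(2|z_0|-a|z|)$.
Since $\delta\le e^{-Rt}$, there is $C_2\ge1$ such that, for $|z|\le2aR$,
\begin{eqnarray}
|f_+-p|+\delta&\le&e^{t(C_2-a|z|)}\qquad\mbox{on }\Sigma_+\cup\Sigma_-, \label{plus}\\
|g|+\delta&\le&e^{C_2t}\qquad\qquad\ \mbox{on }\Sigma_- . \label{minus}
\end{eqnarray}
Recall that $g=f_+-p$ on $\Sigma_+$ and $g=J+f_+-p$ on $\Sigma_-$.

\smallskip\noindent\emph{Step 2: a bound in the gaps.}
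Let $\omega$ have degree at most $c_0\kappa^\sigma k$, and normalize it so that $|\omega|\le|g|+\delta$ on
$K_\kappa$. The function $u=t^{-1}\log|\omega|$ is subharmonic, and $u\le C_1|z|$ on $K_\kappa$ by
(\ref{global}). The set $K_\kappa$ contains an arc of fixed angle on the circle $|z|=\kappa$.
The Bernstein--Walsh inequality \cite{Ransford} for this arc gives
\[
u\le M_\kappa:=C_1\kappa+Cc_0R\kappa^\sigma\qquad\mbox{on }|z|=\kappa .
\]
Because $\sigma>1$, for any given $R$ we can choose $c_0$ small and $\kappa_0\ge R$ large so that
$M_\kappa\le(\kappa/R)^\sigma$ for all $\kappa\ge\kappa_0$. We do so.

Let $M_1=\max\{0,\max_{|z|\le1}u\}$. By (A1), on each gap there is a real linear function that lies between
$C_1|z|$ and $C|z|$. Apply the maximum principle on the part of the gap where $1<|z|<\kappa$. Use
(\ref{hm}) for the outer arc, and its image under $z\mapsto1/z$ for the inner arc. The result is
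\[
u(z)\le C|z|+\frac4\pi M_1|z|^{-\sigma}+\frac4\pi\left(\frac{|z|}R\right)^\sigma
\qquad(1\le|z|\le\kappa).
\]
This also holds on $K_\kappa$, and hence on the whole annulus. On $|z|=3$ it gives
$u\le C+M_1/2$. The maximum principle in $|z|\le3$ then shows that $M_1\le2C$. Therefore
\begin{equation}
u(z)\le C_3(1+|z|)\qquad(|z|\le R). \label{linear}
\end{equation}

\smallskip\noindent\emph{Step 3: $\omega$ is small on a disk in $\Sigma_-$.}
Consider the sector $\Sigma=\{|z|<2aR,\ |\arg(-z)|<\gamma'\}$. Let $\ell(z)$ be the distance from $z$ to the line
containing its lower edge. Since $2\gamma'<\pi$, the function $\ell$ is linear on $\Sigma$, and
$0\le\ell\le|z|$.

On both straight edges, $u+a\ell\le C_4$ for some $C_4\ge C_2$. This follows from (\ref{plus}) on the upper
edge, from (\ref{minus}) on the lower edge, and from (\ref{linear}) where $|z|<1$. On the arc,
$u+a\ell\le CR$ by (\ref{linear}). With $\sigma'=\pi/(2\gamma')>1$, the estimate (\ref{hm}) gives
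\begin{equation}
u(z)\le C_4-a\ell(z)+CR^{1-\sigma'}|z|^{\sigma'}\qquad(z\in\Sigma). \label{PL}
\end{equation}

Choose a closed disk $D$ in the interior of $\Sigma_-$, not containing $z_0$, on which $J\ne0$ and
$a\ell\ge C_4+2$. Choose a Jordan domain $U$ that contains $D$ and $z_0$ and has compact closure in the interior of
$\Sigma_-$. Let $h$ be the harmonic measure of $\partial D$ in $U\setminus D$. Fix $h_0>0$ with
$h\ge4h_0$ near $z_0$, and put $\mu=h_0/C_2<1$. None of these choices depends on $R$.

We now fix $R\ge1/\mu$ so large that $\overline U\subset\Sigma$ and the last term in (\ref{PL}) is at most $1$
on $D$. Then $u\le-1$ on $D$. By (\ref{plus}), $g$ tends to $J$ uniformly on $D$ as $k\to\infty$, so
$|g|$ stays bounded away from zero there.

\smallskip\noindent\emph{Step 4: from the disk to $z_0$.}
The function
\[
v=t^{-1}\bigl(\log|\omega|-(1-\mu)\log|g|\bigr)
\]
is subharmonic on $U'=\{z\in U\setminus D:|g(z)|>\delta\}$. On the closure of $U'$ we have
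$|\omega|\le2|g|$, and so $v\le t^{-1}(\log2+\mu\log|g|)$. The boundary of $U'$ has three parts, on which the
following bounds hold as $k\to\infty$:
\[
\begin{array}{ll}
v\le h_0+o(1)&\mbox{on $\partial U$, by (\ref{minus})};\\
v\le-1+o(1)&\mbox{on $\partial D$, by Step 3};\\
v\le-1+o(1)&\mbox{where $|g|=\delta$, since $\delta\le e^{-Rt}$ and $\mu R\ge1$.}
\end{array}
\]
The maximum principle gives $v\le h_0-h+o(1)$ on $U'$. In particular, $v\le-2h_0$ at the points of $U'$ near $z_0$.

On the disk $|z-z_0|\le2/n$, the functions $q^n$ and $g$ are bounded independently of $k$. At a point of this disk
outside $U'$, we have $|\omega|\le2\delta\le2e^{-2h_0t}$. Hence $|\omega|=O(e^{-2h_0t})$ on the whole disk.
Cauchy's estimate gives $|\omega'|\le e^{-h_0t}$ for $|z-z_0|\le1/n$ and large $k$. Decreasing $c_0$ if necessary,
we obtain (\ref{hiddenineq}).
\end{proof}

\subsection{The Matrices}

\begin{proof}[Proof of Theorem~\ref{lower}]
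We keep the notation of Lemma~\ref{hidden}. Put $c=c_0/3$ and $\eta=e^{-c_0k/2}$. Increase $\kappa_0$ and $k_0$
so that $m\ge k$, $3\eta\le e^{-ck}$, and the disk $|z-z_0|\le\delta$ lies in $K_\kappa$.

Since $|g'(z_0)|\ge1$, Cauchy's estimate shows that $|g|$ reaches the value $\delta$ on this disk. So for each
$\tau\in(0,1]$ there is a point $z_\tau$ in the disk at which $\xi_\tau:=g(z_\tau)$ has modulus $\tau\delta$.
Put $\xi_0=0$. By (\ref{hiddenineq}),
\begin{equation}
|\omega(z_\tau)-\omega(z_0)|\le\delta\eta^2\max_{K_\kappa}\frac{|\omega|}{|g|+\delta}
\qquad(\omega\in\Pol_m). \label{functional}
\end{equation}

We wish to replace the maximum by a weighted 2-norm that works for every $\tau$. Write $\|\omega\|_g$ for
the maximum in (\ref{functional}). In finite dimensions, the unit ball of the dual norm is the convex hull of the
functionals $\omega\mapsto e^{i\vartheta}\omega(\lambda)/(|g(\lambda)|+\delta)$, $\lambda\in K_\kappa$.
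By the Cauchy--Schwarz inequality, every functional of norm at most one is therefore bounded by
\begin{equation}
N(\omega):=\left(\sum_j\frac{w_j\,|\omega(\lambda_j)|^2}{(|g(\lambda_j)|+\delta)^2}\right)^{1/2} \label{Nnorm}
\end{equation}
for some finite set of points $\lambda_j\in K_\kappa$ and weights $w_j\ge0$ with sum one.

Write $\omega=\sum_{l=0}^m\omega_l\,((z-z_0)/\delta)^l$. By (\ref{hiddenineq}) and Cauchy's estimate,
$|\omega_l|\le\delta\eta^2l^{-1}\|\omega\|_g$ for $l\ge1$. Hence $|\omega_l|\le\delta\eta^2N_l(\omega)$ for
seminorms $N_l$ of the form (\ref{Nnorm}). Step 1 of the proof of Lemma~\ref{hidden} shows that
$|g'(z_0)|\to\infty$. So for large $k$ we have $|g'(z_0)|\ge4$, and the points $z_\tau$ can be chosen with
$|z_\tau-z_0|\le\delta/4$. Let $N^2$ be the convex combination of $N_1^2,\ldots,N_m^2$ with coefficients
proportional to $4^{-l}$. It is again of the form (\ref{Nnorm}), and
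\begin{equation}
|\omega(z_\tau)-\omega(z_0)|\le\delta\eta^2\sum_{l=1}^m4^{-l}N_l(\omega)\le\delta\eta^2N(\omega)
\label{twonorm}
\end{equation}
for all $\tau$ and all $\omega\in\Pol_m$.

Using the points and weights of $N$, define
\[
\Lambda_\tau=\mbox{diag}(z_\tau,\lambda_1,\lambda_2,\ldots),\qquad
b_0=1,\qquad b_j=\frac{\delta\eta\sqrt{w_j}}{|g(\lambda_j)|+\delta}\quad(j\ge1).
\]
Then $\|\omega(\Lambda_0)b\|\ge\delta\eta N(\omega)$, so (\ref{twonorm}) gives
\[
\|\omega(\Lambda_\tau)b-\omega(\Lambda_0)b\|\le\eta\,\|\omega(\Lambda_0)b\|\qquad(\omega\in\Pol_m).
\]
It follows that the map $\omega(\Lambda_0)b\mapsto\omega(\Lambda_\tau)b$ is well defined on
$\{\omega(\Lambda_0)b:\omega\in\Pol_m\}$. Extend it by the identity on the orthogonal complement. This gives a matrix
$S_\tau$ with $\|S_\tau-I\|\le\eta$ and $S_\tau b=b$. Put
\[
A_\tau=S_\tau^{-1}\Lambda_\tau S_\tau .
\]
The condition number of $S_\tau$ is at most $(1+\eta)/(1-\eta)\le1+3\eta$, which gives (i).
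For $\omega\in\Pol_m$ we have $\omega(A_\tau)b=S_\tau^{-1}\omega(\Lambda_\tau)b=\omega(\Lambda_0)b$, which gives (ii).

Finally, let $x_0=p(A_0)b$. Since $m\ge k$, this equals $p(A_\tau)b$ for every $\tau$. Therefore
\[
f(A_\tau)b-x_0-\xi_\tau b=S_\tau^{-1}(g-\xi_\tau)(\Lambda_\tau)\,b .
\]
The function $g-\xi_\tau$ vanishes at $z_\tau$ and has modulus at most $|g(\lambda_j)|+\delta$ at $\lambda_j$.
So the right-hand side has norm at most $\delta\eta/(1-\eta)\le e^{-(1+c)k}$. Since $\|b\|\ge1$, dividing $b$ and
$x_0$ by $\|b\|$ preserves this bound, and (iii) follows.
\end{proof}

\section{Examples}\label{sec:examples}

Theorem~\ref{lower} is applied as follows. Suppose that a method produces a list of $L$ vectors from
$b,Ab,\ldots,A^mb$. By (ii), the list is the same for all $A_\tau$. The $L+1$ vectors $x_0+\xi_\tau b$ with
$\tau=0,1/L,\ldots,1$ are at least $e^{-k}/L$ apart. Hence, for one of these values of $\tau$, every vector in
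the list has error at least
\begin{equation}
\frac{e^{-k}}{2L}-e^{-(1+c)k}. \label{list}
\end{equation}

The same bound holds for a deterministic method that multiplies $A$ by $m$ vectors of its own choosing.
This is the adversary argument familiar from linear systems \cite{Chou,TW}. Replace $A_\tau$ by
$\hat A_\tau=A_\tau\oplus z_0I_m$ and $b$ by $b\oplus0$. We build an isometry $W$ that fixes $b\oplus0$ and is defined,
after $j$ products, on $\Kry_{j+1}\oplus\mathbb{C}^j$.

When the method submits its next vector $v$, extend $W$ to $\Kry_{j+1}\oplus\mathbb{C}^{j+1}$ in such a way that $v$
lies in its range. For $j<m$, the vector $\hat A_\tau W^{-1}v$ does not depend on $\tau$, and it lies in
$\Kry_{j+2}\oplus\mathbb{C}^{j+1}$. Extend $W$ to this space and answer $W\hat A_\tau W^{-1}v$. At the end, complete
$W$ to a unitary matrix. The method has then received the same answers for all of the matrices $W\hat A_\tau W^*$,
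and (\ref{list}) follows as before.

\subsection{Fractional Powers and the Logarithm}

For $\pi/2<\beta<\pi$, the set $K(\beta,\kappa)$ has a single gap, of opening $2(\pi-\beta)<\pi$. Thus (A1) and (A2)
hold, with $\sigma$ as in (\ref{sector}). In (A3), take $f_+(z)=e^{i\pi\alpha}(-z)^\alpha$ or
$f_+(z)=\log(-z)+i\pi$. The jumps are
\[
J(z)=-2i\sin(\pi\alpha)(-z)^\alpha\qquad\mbox{and}\qquad J(z)=-2\pi i .
\]
For large $k$ we have $1+e^{-ck}\le\chi$, and the bound (\ref{list}) with $L=1$ is at least $e^{-k}/3$.
This proves Theorem~\ref{main}(c).

For instance, let $\beta=3\pi/4$ and let $\kappa$ be large. For $A^{-1}b$, $k$ steps of GMRES give an error of at most
$\chi^2\kappa E_k$. For $A^{-1/2}b$, any guarantee with a factor independent of $k$ requires on the order of
$\kappa^2k$ steps when $k$ is large.

To compare this with a polynomial chosen in advance, take $s$ and $\Gamma$ from Lemma~\ref{peak}. The integral
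\[
\frac1{2\pi i}\int_\Gamma\frac{s(\zeta)^j}{s(z)^j}\,\frac{f(z)}{z-\zeta}\,dz
\]
differs from $f(\zeta)$ by a polynomial of degree less than $j\deg s$. For $j\ge|\alpha|+1$ its modulus on $K$ is at most
$C2^{-j}$. So a fixed polynomial of degree $O(\kappa^\sigma k)$ already has error below $e^{-k}/3$ on all of
$\Cl(K,\chi)$. On the hard problems, adapting to $A$ and $b$ can save only a constant factor at this accuracy.

\subsection{The Sign Function}

Let $f(z)=\mbox{sign}(\re z)$ and $0<\beta<\pi/2$, and take the double sector
$K_\kappa=K(\beta,\kappa)\cup(-K(\beta,\kappa))$. Its two gaps have opening $\pi-2\beta$. Assumption (A3) holds, after
a rotation by a right angle, with $f_+$ constant and $|J|=2$. The conclusion of Theorem~\ref{main}(c) therefore holds
for this function and this set, with
\[
\sigma=\frac{\pi}{\pi-2\beta}.
\]
The opening $\beta$ may be arbitrarily small, although the constants and the threshold $\kappa_0$ depend on it.

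\subsection{Arnoldi-FA}

In any of these examples, apply (\ref{list}) to those of the first $m=\lfloor c\kappa^\sigma k\rfloor$ Arnoldi-FA iterates
that are defined. For one of the matrices $A_\tau$ we obtain
\[
\min_{j\le m}\|f(A)b-Q_jf(H_j)e_1\|\ \ge\ \left(\frac{e^{ck}}{2m}-1\right)e^{-(1+c)k},
\qquad E_k\le e^{-(1+c)k}.
\]
For fixed $\kappa\ge\kappa_0$, the ratio of these two bounds grows exponentially in $k$. Consequently the theorem of
Chen and Meurant \cite{ChenMeurant} does not extend to the square root, the logarithm, or the sign function of general
matrices. This is so even if $\sqrt{k+1}$ is replaced by any polynomial in $k$, $\kappa$ and the condition number of the
eigenvectors. The same conclusion holds for any other deterministic way of extracting one iterate per step from the
Arnoldi basis.

\section{Further Remarks}

For logarithms and real fractional powers on wide sectors, with $\kappa$ and $k$ large, we have determined up to constants
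the number of products with $A$ needed to match the best approximation from $\Kry_k$. The Contour Arnoldi-OR algorithm
attains this number. We have not studied the quadrature needed to implement it, or its behavior in floating point arithmetic.

The difficulty in Section~\ref{sec:lower} requires $E_k$ to be small but not zero. If $A^{1/2}b=p(A)b$ exactly, with
$p\in\Pol_{k-1}$ and $k\ge2$, then $(p(A)^2-A)b=0$, and the Arnoldi algorithm terminates within $2k-2$ steps.
In our construction, $b$ has small components along many eigenvectors. They contribute little to $E_k$, but they conceal the
position of the dominant eigenvalue $z_\tau$ for a long time. The lower bound is thus a worst-case statement. It does not
address typical vectors $b$, or the weaker benchmark $\min_p\|f(A)-p(A)\|$ that appears in the error bounds of \cite{CGW}.

Several cases are not settled here. At $\beta=\pi/2$ we have only the upper bound of Theorem~\ref{main}(a). For the sign
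function we have only the lower bound. Our lower bounds do not cover randomized methods or methods that use $A^*$.
Finally, the matrices $A_\tau$ have eigenvector condition numbers exponentially close to one, but they need not be normal.
It would be interesting to know whether exact normality changes the answer.

\end{document}
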